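# Are Sales Counts Enough? Lower Bounds for Learning a Warehouse Assortment Under Dominant Demand

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A warehouse stocks $K$ of $N$ products. Li, Lin, and Liu (2024) prove that stocking the most popular ones, the marginal choice indexing (MCI) policy, is optimal when demand admits a dominant indexing rule. We keep this assumption but give the firm only $n$ independent orders of at most $L$ products each, and ask how far MCI can be improved.

**Methodology:** We bound worst-case regret for $N\ge 2K\ge 4L$ and $n\ge KL$. For the fill rate, MCI has regret $\Theta(\sqrt{KL/n})$, and no policy based on product sales counts has a better rate. The optimal regret is $\Theta(\sqrt{K/n})$, and a few rounds of sorting attain it. With batchwise co-purchase counts of up to $r$ products, the optimal regret is $\Theta((1+\sqrt L/r)\sqrt{K/n})$ for all sufficiently large $n$. We obtain the corresponding rates for every increasing concave cost of the number of missing products. For nonconcave increasing costs and $N\ge5KL$, we determine the rate of MCI, and the optimal rate up to logarithmic factors.

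**Managerial implications:** Even when the most popular products are the right ones to stock, identifying them from sales counts can take on the order of $L$ times more data than necessary. When orders are small, the loss is small.

**Key words:** warehouse assortment selection, marginal choice indexing, minimax regret, co-purchase data

## 1. Introduction

A local warehouse that cannot carry the whole catalog has to decide which products to leave out. Li et al. (2024) show that this decision is NP-hard, even for maximizing the order fill rate. They also identify a broad case in which it is easy. Suppose the products can be ranked so that replacing a product in an order by a higher-ranked one never makes the order less likely. Then the MCI policy, which stocks the $K$ products with the largest purchase probabilities, is optimal for every increasing size-based cost.

This theorem leaves no room for improvement when purchase probabilities are known. In practice they are estimated. Li et al. report that MCI often beats the in-sample optimal assortment on test data, which suggests that counting sales might also be the best way to use a sample. We determine when this is so in the worst case. Throughout, demand is dominant, orders have at most $L$ products, and $N\ge2K\ge4L$. Our contributions are as follows.

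First, we construct demand on which sales counts lose most of the useful information. To come within a small $\varepsilon$ of the optimal fill rate, every policy based on these counts needs $\Omega(KL/\varepsilon^2)$ orders. All orders in the construction have the same size, so weighting by order size does not help.

Second, we show that co-purchase counts recover this information slowly. With counts of all sets of at most $r$ products, the required number of orders is $\Theta((1+L/r^2)K/\varepsilon^2)$ as $\varepsilon\to0$. Thus, pairs and triples improve on MCI by at most a constant factor, and sets of about $\sqrt L$ products are needed to close the gap.

Third, we bound the regret of arbitrary policies for every increasing cost of the number of missing products. The regret of MCI is governed by the largest single step of the cost. The optimal regret is governed by its largest rise over an interval whose length is about the square root of its position. This lower bound assumes $n\ge KL$, and also $N\ge5KL$ if the cost is not concave.

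Finally, we give polynomial-time policies that attain the bounds. For concave costs, a thinned version of MCI is optimal up to a universal constant. A second policy never looks at the cost function, yet matches the lower bound up to logarithmic factors for all increasing costs at once.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 presents the lower bounds, Section 5 presents the policies, and Section 6 concludes.

## 2. Literature Review

### 2.1. Warehouse Assortment Selection

The model, the MCI policy, and the dominance condition are due to Li et al. (2024). Shen et al. (2025) give an approximation guarantee for popularity ranking when order frequencies are known. They also propose Reverse-Exclude, a heuristic that repeatedly deletes unpopular products together with the orders containing them. For the fill rate, our thinned policy is a randomized variant of that idea. The deletion schedule and its analysis are ours.

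Worst-case learning guarantees are available for the newsvendor problem (Besbes and Mouchtaki 2023) and for retail assortments under logit choice (Han et al. 2025). To our knowledge, there are none for warehouse assortments under dominant demand. For the fill rate alone, the unrestricted rate $\sqrt{K/n}$ also follows from standard uniform convergence if one solves the NP-hard sample problem. What is new in that case is the lower bounds for counts and the fact that sorting suffices.

### 2.2. Ranking and Selection

For top-$K$ selection from pairwise comparisons, Shah and Wainwright (2018) show that counting wins is minimax optimal. Chen et al. (2017) give instances on which counting is inefficient because uninformative comparisons add noise. Our Example 1 uses this mechanism. In our setting the loss appears in the minimax rate itself and applies to every function of the counts.

Our lower bounds use Assouad's method (see Tsybakov 2009) and moment matching through polynomial duality (as in Lepski et al. 1999). A square-root threshold for the order of intersections is familiar from approximate inclusion-exclusion (Linial and Nisan 1990). There, low-order probabilities fail to determine the answer. Here, first-order probabilities already determine it, and the threshold concerns statistical efficiency. Our second policy adds order weights to successive acceptance and rejection (Even-Dar et al. 2006, Bubeck et al. 2013).

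## 3. Model Setting

Let $\mathcal N=\{1,\dots,N\}$. An order is a random set $T\subseteq\mathcal N$ with law $\pi$ and $|T|\le L$. An assortment $S$ with $|S|\le K$ has expected cost
$$f(S)=\mathbb E\,c(|T\setminus S|),$$
where $c$ is weakly increasing on $\{0,\dots,L\}$ and $c(0)=0$. These are the increasing type-II size-based costs of Li et al. (2024). The fill rate corresponds to $c(x)=\min\{x,1\}$. Type-I costs are treated in Section 5.3. We write $U+i$ for $U\cup\{i\}$ and $U-i$ for $U\setminus\{i\}$.

**Definition 1.** Demand $\pi$ is *dominant* if there is a ranking $\succ$ of the products such that $\pi(U+i)\ge\pi(U+j)$ whenever $i\succ j$ and $i,j\notin U$.

This is equivalent to Definition 2 of Li et al. (2024), since their comparisons are chains of single replacements. By their Theorem 3, the set $S^*$ of the $K$ highest-ranked products minimizes $f$. The *regret* of $S$ is $f(S)-f(S^*)$.

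The firm observes $n$ independent orders and knows neither $\pi$ nor the ranking. **We assume throughout that $\pi$ is dominant, $N\ge 2K\ge4L$, and $n\ge K$.** The *worst-case regret* of a possibly randomized policy is the supremum of its expected regret over all such $\pi$.

**Definition 2.** The *count* of a set $I$ is the number of sampled orders containing $I$. A *sales-count policy* sees only the counts of single products. For $1\le r\le L$, an *$r$-count policy* takes at most $L$ disjoint batches of orders, fixed in advance, and sees only the counts in each batch of all sets with at most $r$ products.

From now on, MCI means the policy that stocks the $K$ products with the largest counts.

### 3.1. Two Measures of Cost Sensitivity

Call an integer interval $[a,b]$ with $0\le a<b\le L$ *short* if $(b-a-1)^2\le\min\{a,L-b\}$. Let $\Delta(x)=c(x+1)-c(x)$, and define
$$\lambda=\max_{0\le x<L}\Delta(x),\qquad \gamma=\max_{[a,b]\text{ short}}\,[c(b)-c(a)].$$
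For the fill rate, $\lambda=\gamma=1$.

**Lemma 1.** *(i) $\lambda\le\gamma\le\lambda\sqrt L$.*

*(ii) If $c$ is concave, then $\gamma$ is attained on a short interval with $a=(b-a-1)^2$, and $\Delta(z)\le\sqrt3\,\gamma/\sqrt{z+1}$ for $0\le z<L$.*

*(iii) Let $\psi(x)=\sqrt x-\sqrt{L-x}$. For all integers $0\le a\le b\le L$, we have $c(b)-c(a)\le\gamma\,[1+3(\psi(b)-\psi(a))]$.*

All proofs are in Section EC.1.

## 4. Lower Bounds

### 4.1. Policies Based on Sales Counts

We begin with a guarantee for MCI.

**Proposition 1.** *The expected regret of MCI is at most*
$$\lambda\left(4\sqrt{K\,\mathbb E|T|/n}+K/n\right)\le5\lambda\sqrt{KL/n}.$$

The following example shows why order size matters.

**Example 1.** [Sales Counts for the Fill Rate] There are $L-1$ core products and $2m$ contested products, where $m=K-L+1$. Half of the customers buy the core and one contested product, slightly favoring an unknown set of $m$ of them. The other half buy $L$ of these products uniformly at random. This demand is dominant. The second group says nothing about which products are favored, but it adds variance of order $nL/K$ to the difference between two counts. The first group contributes variance of order only $n/K$. □

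**Theorem 1.** *Suppose $c$ is concave or $N\ge5KL$. Every sales-count policy has worst-case regret at least*
$$\frac{\lambda}{2048}\min\left\{1,\sqrt{KL/n}\right\}.$$
*This holds even if all orders have exactly $L$ products.*

### 4.2. Arbitrary Policies

The next bound limits what any use of the data can achieve.

**Theorem 2.** *Suppose $n\ge KL$, and $c$ is concave or $N\ge5KL$. Every policy has worst-case regret at least $\gamma\sqrt{K/n}/1500$.*

In the construction, the number of missing products fluctuates across the short interval on which the cost rises most. Each order contains about $(b-a)^2$ contested products, which makes it hard to tell which of them are favored.

### 4.3. Policies Based on Co-Purchase Counts

In Example 1, pair counts help to separate the two customer groups. The next theorem uses orders of many sizes, mixed so that low-order counts cannot isolate the informative ones.

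**Theorem 3.** *Fix $N,K,L,r$ and a concave $c$. As $n\to\infty$, every $r$-count policy has worst-case regret at least*
$$(1-o(1))\,\frac{\lambda\sqrt L}{448\,r}\sqrt{\frac Kn},$$
*where the $o(1)$ term does not depend on the policy.*

## 5. Policies That Attain the Bounds

### 5.1. The Thinned MCI Policy

Suppose $c$ is concave. An order that already contains excluded products has less influence on the remaining decisions, so it should count less. We first exclude a small random fraction of the apparently unpopular products. This rarely removes a good product, but it exposes the orders that create most of the noise.

Choose weights $w(0),\dots,w(L-1)$ and a number $\Gamma$ such that
$$\Delta(z)\le w(z)\le\Gamma/\sqrt{z+1}.\tag{1}$$
Start with the excluded set $Z=\emptyset$. For $j=\lfloor\log_{16}L\rfloor,\dots,1,0$, do the following.

1. Take $n_j=\lfloor n/2^{j+1}\rfloor$ fresh orders. Score each $i\notin Z$ by the sum of $w(|T\cap Z|)$ over those orders $T$ that contain $i$.
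2. Keep the $K$ highest-scoring products. Add each other product to $Z$ independently with probability $16^{-j}$.

Stock the $K$ products that remain. For the fill rate we may take $w(z)=\mathbb I(z=0)$ and $\Gamma=1$. The policy then simply ignores orders that contain an excluded product.

**Theorem 4.** *Let $c$ be concave.*

*(i) Under (1), the thinned MCI policy has expected regret at most $55\,\Gamma\sqrt{K/n}$. One may take $w=\Delta$ and $\Gamma=\sqrt3\gamma$.*

*(ii) For each $1\le r\le L$, there are explicit weights that make it an $r$-count policy with $\Gamma\le29\max\{\gamma,\lambda\sqrt L/r\}$.*

Combining Proposition 1 with Theorems 1–4 gives the following rates.

**Corollary 1.** *Let $c$ be concave and $n\ge KL$. Up to universal constant factors, the smallest worst-case regret is:*

- *$\lambda\sqrt{KL/n}$ among sales-count policies;*
- *$(\gamma+\lambda\sqrt L/r)\sqrt{K/n}$ among $r$-count policies, provided $n$ is sufficiently large given the other parameters;*
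- *$\gamma\sqrt{K/n}$ among all policies.*

Li et al. (2024) experiment with the costs $c(x)=x^\alpha$. For these, $\lambda=\Theta(\max\{1,L^{\alpha-1}\})$. A short interval starting at $a\ge1$ has rise $O(a^{\alpha-1/2})$, and this order is attained when $a=(b-a-1)^2$. Hence $\gamma=\Theta(\max\{1,L^{\alpha-1/2}\})$, which gives Table 1.

**Table 1.** Order of worst-case regret divided by $\sqrt{K/n}$, for fixed $\alpha$ and $n\ge KL$

| Cost | MCI | Best policy |
|---|---|---|
| Fill rate, or $0<\alpha\le1/2$ | $\sqrt L$ | $1$ |
| $1/2<\alpha\le1$ | $\sqrt L$ | $L^{\alpha-1/2}$ |
| $\alpha>1$, with $N\ge5KL$ | $L^{\alpha-1/2}$ | $L^{\alpha-1/2}$ |

### 5.2. One Policy for All Increasing Costs

An attraction of MCI is that it does not require the cost function. The next policy keeps this property. It weights an order according to how uncertain its number of missing products still is.

Let $\Lambda=\log(2NKn)$ and $\eta(\kappa)=5\sqrt{n\Lambda/\kappa}+63\Lambda^2$. The *weighted elimination policy* starts with an accepted set $A=\emptyset$, an undecided set $W=\mathcal N$, and scores $s_i=0$. For $t=1,\dots,n$, put $m=|W|$, $k=K-|A|$, and $\kappa=\min\{k,m-k\}$, and do the following.

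1. Let $S_t$ be $A$ together with a uniformly random $k$-subset of $W$. If $W$ is empty, skip steps 2 and 3.
2. Observe order $T_t$. Set $p=|T_t\cap W|/m$ and $v=p(1-p)k(m-k)/(m-1)$. For each $i\in W$, add $(\mathbb I(i\in T_t)-p)/\sqrt{1+v}$ to $s_i$.
3. Sort the scores in $W$ as $s_{(1)}\ge\dots\ge s_{(m)}$. Simultaneously move to $A$ each $i$ with $s_i>s_{(k+1)}+2\eta(\kappa)$, and discard each $i$ with $s_i<s_{(k)}-2\eta(\kappa)$.

Stock $S_t$ for a uniformly random $t$. Step 3 accepts all of the top $k$ products exactly when it discards all the others, so $0<k<m$ whenever $W$ is nonempty.

**Theorem 5.** *For every increasing $c$, the weighted elimination policy has expected regret*
$$O\!\left(\gamma\left[\Lambda^{3/2}\sqrt{K/n}+\Lambda^3K/n\right]\right),$$
*with a universal implied constant.*

Under the assumptions of Theorem 2, the largest possible improvement on the worst-case regret of MCI is therefore a factor of $\lambda\sqrt L/\gamma$, up to logarithmic factors.

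### 5.3. Type-I Costs

A type-I size-based cost charges $g(|T|)\ge0$ whenever $T\not\subseteq S$. Let $\bar g=\max_{1\le s\le L}g(s)$.

**Corollary 2.** *For a type-I size-based cost and $n\ge KL$, the smallest worst-case regret is $\Theta(\bar g\sqrt{KL/n})$ among sales-count policies and $\Theta(\bar g\sqrt{K/n})$ among all policies. MCI and the thinned fill-rate policy attain these respective rates.*

## 6. Conclusion and Future Research Directions

Under dominant demand, popularity determines the optimal assortment, but sales counts can be an inefficient way to find it. The loss depends on order size and on the shape of the cost. This is consistent with the good performance of MCI in the case study of Li et al. (2024), where over 99% of orders have at most two products.

Several questions remain. Theorem 3 is asymptotic in $n$, and Theorem 5 leaves a logarithmic gap. Our lower bounds do not cover warehouses that hold more than half of the catalog. They also concern the full class of dominant demand, so MCI may be more efficient within a particular parametric choice model.

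---

# Electronic Companion

## EC.1. Proofs of Statements

Write $\mathbb I_i=\mathbb I(i\in T)$, and $x(A)=\sum_{i\in A}x_i$ for a vector $x$. For $i\succ j$, let $\delta_{ij}(U)=\pi(U+i)-\pi(U+j)\ge0$, where $U$ ranges over sets of at most $L-1$ products other than $i,j$. If a weight $w(T)$ is unchanged by interchanging $i$ and $j$, then
$$\mathbb E[w(T)(\mathbb I_i-\mathbb I_j)]=\sum_U w(U+i)\,\delta_{ij}(U).\tag{EC.1}$$
If $i\in S$ and $j\notin S$, pairing $U+i$ with $U+j$ also gives
$$f(S-i+j)-f(S)=\sum_U\Delta(|U\setminus S|)\,\delta_{ij}(U).\tag{EC.2}$$

We use two standard distributional facts. First, $\mathbb E[1/(1+\mathrm{Bin}(k,q))]\le1/((k+1)q)$. Second, a hypergeometric variable $H$ has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982). If its variance is $v$, it follows that
$$\mathbb E(H-\mathbb EH)^4\le3v^2+v.\tag{EC.3}$$
We combine this with Hölder's inequality in the form $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$.

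**Proof of Lemma 1.** (i) Intervals of length one are short. If an interval of length $d+1$ is short, then $L\ge2d^2+d+1\ge(d+1)^2$.

(ii) Shifting a short interval of length $d+1$ leftward to start at $d^2$ keeps it short and, by concavity, does not reduce its rise. Given $z$, take the largest integer $d\ge0$ with $2d^2+d+1\le z+1$. The interval $[d^2,d^2+d+1]$ is short, and each of its steps is at least $\Delta(z)$. So $(d+1)\Delta(z)\le\gamma$. Maximality of $d$ gives $z+1\le3(d+1)^2$.

(iii) Split $[a,b]$ from left to right into maximal short intervals. Let $[x,x+e]$ be any piece but the last. Since $[x,x+e+1]$ is not short, either $x\le e^2$ or $L-x-e\le e^2$. In both cases
$$\psi(x+e)-\psi(x)\ge\sqrt{e^2+e}-e\ge\sqrt2-1>1/3.$$
Hence there are at most $1+3(\psi(b)-\psi(a))$ pieces. □

**Lemma EC.1.** *Let $\mathcal U$ be a set of at least $K$ products, and let $w(T)\in[0,\Gamma]$ be invariant under permutations of $\mathcal U$. Put $\omega_i=\mathbb E[w\mathbb I_i]$ and $v_i=\mathbb E[w^2\mathbb I_i]$. Let $A$ be the $K$ highest-ranked products in $\mathcal U$. Let $\hat A$ be the $K$ products in $\mathcal U$ with the largest sample averages of $w\mathbb I_i$ over $n'$ orders. Then*
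$$\mathbb E[\omega(A)-\omega(\hat A)]\le4\sqrt{K\,v(\mathcal U\setminus A)/n'}+\Gamma K/n'.$$

*Proof.* Let $D=\omega(A)-\omega(\hat A)\ge0$ and $R=\mathcal U\setminus A$. Let $e_i$ be the error of the sample average, so $\mathbb Ee_i^2\le v_i/n'$. Put $X=\sum_{i\in A}e_i^2/v_i$, with $0/0=0$, so $\mathbb EX\le K/n'$. By the choice of $\hat A$ and the Cauchy–Schwarz inequality,
$$D\le e(\hat A\setminus A)-e(A\setminus\hat A)\le\Big(K\sum_{j\in R}e_j^2\Big)^{1/2}+\big(v(A\setminus\hat A)\,X\big)^{1/2}.$$
By (EC.1), $v_i-v_j\le\Gamma(\omega_i-\omega_j)$ for $i\succ j$ in $\mathcal U$. Matching $A\setminus\hat A$ with $\hat A\setminus A$ gives $v(A\setminus\hat A)\le v(R)+\Gamma D$. So the last term is at most $\sqrt{v(R)X}+D/2+\Gamma X/2$. Rearranging and applying Jensen's inequality proves the claim. □

**Proof of Proposition 1.** Turn $S^*$ into the MCI assortment $\hat S$ by exchanging products of $S^*\setminus\hat S$ for products of $\hat S\setminus S^*$, one at a time. By (EC.1) and (EC.2) with $w=1$, the regret is at most $\lambda[\omega(S^*)-\omega(\hat S)]$. Apply Lemma EC.1 with $\Gamma=1$ and $v(\mathcal N)=\mathbb E|T|$. □

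**A family of hard instances.** Take disjoint product sets $C$ and $V$ with $|V|=2m$ and $m=K-|C|$. Split $V$ into $m$ pairs. A *sign vector* $\sigma\in\{\pm1\}^V$ has opposite signs in each pair. All our instances will be dominant for the ranking that lists $C$, then the positive products of $V$, then the negative ones, and then the rest.

By monotonicity and (EC.2), any assortment can be converted to the form $C\cup S'$, with $S'\subset V$ and $|S'|=m$, without knowing $\sigma$ and without increasing its cost. We therefore consider only such outputs.

Suppose that flipping the signs of any one pair changes the law of the policy's observations by at most $\epsilon$ in total variation (TV). Write $\sigma(S')$ as the sum over pairs $\{u,u'\}$ of $\sigma_u[\mathbb I(u\in S')-\mathbb I(u'\in S')]$. For uniformly random $\sigma$, each term has mean at most $\epsilon$. This gives Assouad's bound
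$$\mathbb E[1-\sigma(S')/m]\ge1-\epsilon.\tag{EC.4}$$

For $|\theta|y\le1/2$, define a law on the $y$-subsets of $V$ by
$$\nu_{\sigma,\theta,y}(Y)=\big(1+\theta\sigma(Y)\big)\Big/\binom{2m}{y}.$$
Let $\sigma'$ differ from $\sigma$ in one pair. Then $|\sigma(Y)-\sigma'(Y)|\le2$, and the difference is nonzero for at most a fraction $y/m$ of the sets. Thus
$$\chi^2(\nu_{\sigma,\theta,y},\nu_{\sigma',\theta,y})\le8\theta^2y/m.\tag{EC.5}$$
By Pinsker's inequality, the TV distance between $n$ independent draws from two laws is at most $\sqrt{n\chi^2/2}$.

Given a short interval $[a,b]$, set
$$d=b-a-1,\qquad y=2d^2+d+1,\qquad a_0=a-d^2,\qquad |C|=L-b-d^2.$$
Then $|C|+y+a_0=L$. Since $K\ge2L$, we have $m\ge\max\{2y,K/2\}$. To generate a *signal order*, draw $Y\sim\nu_{\sigma,\theta,y}$ with $\theta\ge0$ and form $C\cup Y$. Then add $a_0$ further products, uniformly without replacement from the rest of $\mathcal N$.

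**Lemma EC.2.** *Signal orders are dominant for the ranking above. If $a_0=0$ or $N\ge5KL$, the regret of $S=C\cup S'$ under signal orders is at least*
$$\frac{\theta\sqrt y\,[c(b)-c(a)]}{128}\left(1-\frac{\sigma(S')}m\right).$$

*Proof.* The law of $C\cup Y$ is dominant, because any upward replacement in such an order takes place inside $V$ and does not decrease $\sigma(Y)$. Adding one uniformly random product turns a law $\pi$ into the law
$$\pi'(U+i)=\frac{\pi(U)+\sum_{u\in U}\pi(U-u+i)}{N-|U|},$$
which preserves dominance.

Let $H=|Y\setminus S'|$. By symmetry, the expected cost given $Y$ is $\tilde c(H)$ for a function $\tilde c$ that does not depend on $S'$. In the rest of this proof, moments of $H$ refer to uniformly random $Y$. Since $\mathbb E[\sigma(Y)\mid H]=(y-2H)\sigma(S')/m$, the regret equals
$$2\theta\,\mathrm{Cov}(H,\tilde c(H))\,(1-\sigma(S')/m).\tag{EC.6}$$

To compare $\tilde c(h+1)$ with $\tilde c(h)$, interchange a product of $Y\cap S'$ with a product of $V\setminus(S'\cup Y)$ throughout the order. This never decreases the number of missing products. It raises that number from $a_0+h$ to $a_0+h+1$ if none of the added products lies in $V$. That event has probability at least $1-2Ka_0/(N-L)\ge1/2$. Hence
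$$\tilde c(h+1)-\tilde c(h)\ge\Delta(a_0+h)/2.$$

The variable $X=H-y/2$ is symmetric. Its variance is $\frac y4\cdot\frac{2m-y}{2m-1}\in[3y/16,y/4]$, so $\mathbb EX^4\le y^2$ by (EC.3). For an integer $z$ with $d^2+1\le z\le d^2+d+1$, let $u=|z-1/2-y/2|$. Then $u^2\le d^2/4\le y/8$, so $\mathbb E[X^2\,\mathbb I(|X|>u)]\ge y/16$. By symmetry and Hölder's inequality,
$$\mathrm{Cov}(H,\mathbb I(H\ge z))=\tfrac12\mathbb E[|X|\,\mathbb I(|X|>u)]\ge\sqrt y/128.$$
For all other $z$ this covariance is nonnegative. Summing over the increments of $\tilde c$ gives $\mathrm{Cov}(H,\tilde c(H))\ge[c(b)-c(a)]\sqrt y/256$. Substitute this into (EC.6). □

**Proof of Theorem 1.** Choose $[a,a+1]$ with $\Delta(a)=\lambda$, taking $a=0$ if $c$ is concave. Then $y=1$. Let $\theta=\frac14\min\{1,\sqrt{KL/n}\}$. With probability $1/2$, an order is a signal order. Otherwise it is a *noise order*, a uniformly random $L$-subset of $C\cup V$. The mixture is dominant. Noise orders have the same expected cost under all assortments $C\cup S'$, so the regret is at least half the bound in Lemma EC.2.

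Fix a pair $\{u,u'\}$ and all other signs. Reveal the type of each order and its full outcome, including $Y$, up to interchanging $u$ and $u'$ in that order. The law of this record does not depend on $\sigma_u$. The record and the count of $u$ determine all sales counts.

Given the record, each order that contains exactly one of $u,u'$ chooses between them independently. It chooses $u$ with probability $(1+\theta\sigma_u)/2$ if it is a signal order with $Y\subset\{u,u'\}$, and with probability $1/2$ otherwise. Let $n_1$ be the number of biased choices, and let $n_2$ be the number of choices made by noise orders.

Couple the biased choices under the two signs so that on average $\theta n_1$ of them differ. The law $\mathrm{Bin}(n_2,1/2)$ is unimodal with largest atom at most $(n_2+1)^{-1/2}$. A unit shift therefore changes it by at most this amount in TV. So the TV distance between the two laws of the sales counts is at most $\theta\,\mathbb E[n_1/\sqrt{n_2+1}]$.

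An order contributes to $n_1$ with probability at most $1/(2m)\le1/K$. With $M=|C\cup V|\in[3L,2K]$, it contributes to $n_2$ with probability
$$q=\frac{L(M-L)}{M(M-1)}\ge\frac L{3K}.$$
Therefore
$$\theta\,\mathbb E\frac{n_1}{\sqrt{n_2+1}}\le\frac{\theta n}K\,\mathbb E\big[(1+\mathrm{Bin}(n-1,q))^{-1/2}\big]\le\theta\sqrt{\frac{3n}{KL}}<\frac12 .$$
By (EC.4), the regret averaged over $\sigma$ is at least $\theta\lambda/512$. □

**Proof of Theorem 2.** Choose a short interval attaining $\gamma$. If $c$ is concave, Lemma 1(ii) lets us take $a_0=0$. Use only signal orders, with $\theta=\frac14\sqrt{m/(ny)}$. Since $n\ge KL$, we have $\theta y\le1/4$.

An order is obtained from $Y$ by a randomization that does not depend on $\sigma$. By (EC.5), flipping one pair changes the law of the sample by at most $2\theta\sqrt{ny/m}=1/2$ in TV. Lemma EC.2 and (EC.4) give average regret at least $\gamma\sqrt{m/n}/1024\ge\gamma\sqrt{K/n}/1500$. □

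The proof of Theorem 3 needs two more lemmas.

**Lemma EC.3.** *For $1\le r\le L$, there are reals $\beta_1,\dots,\beta_L$ such that $\sum_y\beta_yQ(y)=Q(1)$ for every polynomial $Q$ of degree below $r$, and*
$$B:=\sum_y|\beta_y|/\sqrt y\le7r/\sqrt L.$$

*Proof.* By $\ell_1$–$\ell_\infty$ duality, it suffices to show that $|Q(1)|\le7r/\sqrt L$ whenever $\sqrt y\,|Q(y)|\le1$ for $y=1,\dots,L$. This is immediate if $r>\sqrt L/4$. Otherwise we use the grid argument of Ehlich and Zeller (1964).

The function $g(\phi)=\sqrt L\sin\phi\;Q(L\sin^2\phi)$ is a trigonometric polynomial of degree less than $2r$. Let $M=\max|g|$, which is attained on $[0,\pi/2]$. Bernstein's inequality bounds the derivative of a trigonometric polynomial by its degree times its maximum modulus, so $|g'|\le2rM$.

We have $|g|\le1$ at the points $\phi_y=\arcsin\sqrt{y/L}$, $0\le y\le L$. These points are at most $\pi/(2\sqrt L)$ apart, because
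$$\sin^2(\phi_{y+1}-\phi_y)\le\sin(\phi_{y+1}-\phi_y)\sin(\phi_{y+1}+\phi_y)=1/L.$$
Thus $M\le1+\pi rM/(2\sqrt L)$, which gives $M\le2$. Finally, $|Q(1)|=|g(\phi_1)-g(0)|\le2\pi r/\sqrt L$. □

**Lemma EC.4.** *Fix a strictly positive probability vector $p$, vectors $u,u'$ with coordinate sum zero, and an integer matrix $\mathsf A$ with $\mathsf Au=\mathsf Au'$. Let $X$ and $X'$ be multinomial with $k\le n$ trials and probabilities $p+u/\sqrt n$ and $p+u'/\sqrt n$. Then $\mathrm{TV}(\mathsf AX,\mathsf AX')\to0$ as $n\to\infty$, uniformly in $k$.*

*Proof.* By passing to subsequences, it suffices to treat bounded $k$, which is immediate, and $k\to\infty$. The subspace $\{z:\mathsf Az=0,\ \sum_i z_i=0\}$ has an integer basis and contains $u-u'$. So it contains an integer vector $z_n=k(u-u')/\sqrt n+O(1)$.

The means of $X$ and $X'+z_n$ differ by $O(1)$, and both probability vectors tend to $p$. By the multinomial de Moivre–Laplace local limit theorem, the ratio of the two mass functions tends to one uniformly within distance $R\sqrt k$ of $\mathbb EX$, for each fixed $R$. By Chebyshev's inequality, the remaining mass is $O(R^{-2})$. Hence $\mathrm{TV}(X,X'+z_n)\to0$. Since $\mathsf A(X'+z_n)=\mathsf AX'$, the claim follows. □

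**Proof of Theorem 3.** Take $C=\emptyset$ and $m=K$. With $\beta$ and $B$ from Lemma EC.3, define a law on order sizes and a signal strength by
$$P_y=\frac{\mathbb I(y=1)}2+\frac{|\beta_y|}{2B\sqrt y},\qquad\tau=\frac{\sqrt K}{8B}.$$
We use only sizes with $P_y>0$. For a vector $t=(t_y)$ and large $n$, let $\pi_{\sigma,t}$ draw a size $y$ from $P$ and then an order from $\nu_{\sigma,t_y/\sqrt n,y}$.

*The true demand.* Set $t_1=\tau$ and $t_y=0$ for $y>1$. This demand is dominant. Only single-product orders distinguish between $K$-subsets $S'$ of $V$. Since $c(1)=\lambda$ and $P_1\ge1/2$, the regret of $S'$ is at least
$$\frac{\lambda\tau}{4\sqrt n}\left(1-\frac{\sigma(S')}K\right).\tag{EC.7}$$

*A surrogate with the same expected counts.* Define $t'$ by
$$P_y\,t'_y\,y(2K-y)=\beta_yP_1\tau(2K-1).$$
The surrogate $\pi_{\sigma,t'}$ need not be dominant, as it serves only for comparison.

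Let $I\subset V$ have size $k$ with $1\le k\le r$, and let $Y$ be a uniformly random $y$-subset of $V$. Using $\sigma(V\setminus I)=-\sigma(I)$, we get
$$\mathbb E[\mathbb I(I\subseteq Y)\,\sigma(Y)]=\sigma(I)\,\frac{y(2K-y)\,\prod_{j=1}^{k-1}(y-j)}{\prod_{j=0}^{k}(2K-j)}.$$
This is $y(2K-y)$ times a polynomial in $y$ of degree below $r$. By Lemma EC.3, $I$ is equally likely to be contained in an order under $\pi_{\sigma,t}$ and under $\pi_{\sigma,t'}$.

Apply Lemma EC.4 to each batch, with $p(Y)=P_{|Y|}/\binom{2K}{|Y|}$ and $\mathsf A_{I,Y}=\mathbb I(I\subseteq Y)$. There are at most $L$ independent batches and finitely many sign vectors. So the policy's observations under the true and surrogate laws are $o(1)$ apart in TV, uniformly over policies and $\sigma$.

*The surrogate is hard even with full data.* Since $y\le K/2$, we have $P_y|t'_y|y\le\frac43|\beta_y|\tau$. Therefore
$$\sum_yP_y(t'_y)^2y\le\frac{16}9\tau^2\sum_y\frac{\beta_y^2}{P_y\,y}\le\frac{32}9\tau^2B^2\le4\tau^2B^2.$$
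By (EC.5), flipping one pair changes the law of the whole surrogate sample by at most $4\tau B/\sqrt K=1/2$ in TV. By the triangle inequality, (EC.4) holds for the true demand with $\epsilon=1/2+o(1)$. Then (EC.7) gives average regret at least $(1-o(1))\lambda\sqrt{K/n}/(64B)$. The bound $B\le7r/\sqrt L$ finishes the proof. □

**Proof of Theorem 4.** (i) Let $J=\lfloor\log_{16}L\rfloor$. Since $n\ge2L\ge2^{J+1}$, we have $n_j\ge n/2^{j+2}$. Consider round $j$ and put $q=16^{-j}$. Use the notation of Lemma EC.1 with $\mathcal U=\mathcal N\setminus Z$ and weight $w(|T\cap Z|)$, setting $w(L)=0$. Primes denote the same objects after the round.

*Cost of a round.* Before the exclusions are drawn, match $A\setminus\hat A$ with $\hat A\setminus A$. Replace each excluded product of $A$ by its partner. Every intermediate set $S$ avoids $Z$, so concavity and (1) give $\Delta(|U\setminus S|)\le w(|U\cap Z|)$. By (EC.1) and (EC.2), replacing $i$ by its partner $i'$ costs at most $\omega_i-\omega_{i'}$. The final set lies in $\mathcal U'$, and $A'$ is the best $K$-subset of $\mathcal U'$. Hence
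$$\mathbb E[f(A')-f(A)]\le q\,\mathbb E[\omega(A)-\omega(\hat A)].\tag{EC.8}$$

*Variance after a round.* By (EC.1), $v'_i$ is monotone in the ranking. So $v'(\mathcal U'\setminus A')\le v'(\mathcal U'\setminus\hat A)$. Consider an order with $x$ products in $\mathcal U\setminus\hat A$, of which $M\sim\mathrm{Bin}(x,q)$ are excluded. By (1), its squared weight times its number of products in $\mathcal U'\setminus\hat A$ is at most $x\Gamma^2/(M+1)$. This has mean at most $\Gamma^2/q$.

Thus $\mathbb E\,v(\mathcal U\setminus A)\le16^{j+1}\Gamma^2$ at the start of each round $j<J$. The same bound holds for $j=J$, since $v(\mathcal N)\le L\Gamma^2$.

Initially $A=S^*$, and after the last round $A'$ is the stocked set. Summing (EC.8), Lemma EC.1 and Jensen's inequality bound the expected regret by
$$\sum_{j\ge0}\left[32\,\Gamma\Big(\frac{\sqrt2}4\Big)^{j}\sqrt{\frac Kn}+4\Gamma\,8^{-j}\frac Kn\right]\le55\,\Gamma\sqrt{\frac Kn}.$$
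The choice $w=\Delta$, $\Gamma=\sqrt3\gamma$ satisfies (1) by Lemma 1(ii).

(ii) Let $s=\min\{r,\lfloor\sqrt L\rfloor\}$ and $\rho=\sqrt L/s\ge1$. For $z=L\sin^2\phi$ with $\phi\in[0,\pi/2]$, take the average of normalized Fejér kernels
$$F(z)=\frac1s\sum_{k=1}^s\left(\frac{\sin k\phi}{k\sin\phi}\right)^2,\qquad F(0)=1.$$
This is a polynomial in $z$ of degree $s-1$. The $k$th summand is at most $\min\{1,(k\sin\phi)^{-2}\}$, and it is at least $4/\pi^2$ when $k\le1/\sin\phi$. Therefore, for $z>0$,
$$\tfrac15\min\{1,\rho/\sqrt z\}\le F(z)\le2\rho/\sqrt z.$$
Let $w=5\max\{\lambda,\sqrt3\gamma/\rho\}F$. By Lemma 1(ii), (1) holds with $\Gamma=10\sqrt2\max\{\lambda\rho,\sqrt3\gamma\}$. Either $\rho=\sqrt L/r$ or $\rho\le2$, so $\Gamma\le29\max\{\gamma,\lambda\sqrt L/r\}$.

Finally, $w(z)$ is a linear combination of the $\binom zk$ with $k<r$. Hence the score of $i$ is a linear combination of the batch counts of the sets $I+i$ with $I\subseteq Z$ and $|I|<r$. The policy uses $J+1\le L$ batches. □

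**Lemma EC.5.** *Let $A,W$ be disjoint with $A\subseteq S^*\subseteq A\cup W$. Put $G=S^*\cap W$, $k=|G|$, and $m=|W|$, and assume $0<k<m$. Let $S$ be $A$ together with a uniformly random $k$-subset of $W$. Define $p$ and $v$ from the order $T$ as in Section 5.2. Then*
$$\mathbb Ef(S)-f(S^*)\le50\gamma\;\mathbb E\left[\frac{|T\cap G|-kp}{\sqrt{1+v}}\right].$$

*Proof.* Condition on $T\setminus W$ and on $\ell=|T\cap W|$. Then $H=|T\cap W\cap S|$ is hypergeometric with mean $\mu=kp$ and variance $v$.

The law of $|T\cap G|$ has a density $\rho$ with respect to the law of $H$. The value $\rho(h)$ is proportional to the average of $\pi$ over the orders that satisfy the conditioning and have $h$ products in $G$. Take a uniformly random such order, and replace a random one of its products in $W\setminus G$ by a random absent product of $G$. The result is uniform at level $h+1$. By dominance, $\rho$ is increasing.

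Let $x_0=|T\setminus(A\cup W)|$ and $\varphi(h)=-c(x_0+\ell-h)$. The conditional regret is $\mathrm{Cov}(\varphi(H),\rho(H))$. The conditional mean of $|T\cap G|-kp$ is $\mathrm{Cov}(H,\rho(H))$. By linearity, it suffices to prove
$$\mathrm{Cov}(\varphi(H),\mathbb I(H\ge z))\le\frac{50\gamma}{\sqrt{1+v}}\,\mathrm{Cov}(H,\mathbb I(H\ge z))\tag{EC.9}$$
whenever the indicator is not constant. For $v<1$, this holds because $\gamma h-\varphi(h)$ is increasing in $h$.

Suppose $v\ge1$. Let $\bar x=x_0+\ell-\mu$. Then $v\le\min\{\ell-\mu,\mu\}\le\min\{\bar x,L-\bar x\}$, so $|\psi(x)-\psi(\bar x)|\le2|x-\bar x|/\sqrt v$ on $[0,L]$. Lemma 1(iii) yields
$$|\varphi(h)-\varphi(h')|\le\gamma\left[1+6\big(|h-\mu|+|h'-\mu|\big)/\sqrt v\right].$$
Let $E=\{H\ge z\}$ if $z>\mu$, and $E=\{H<z\}$ otherwise. Put $D=\mathbb E[|H-\mu|\mid E]$. Since $E$ is a tail on one side of the mean, Hölder's inequality and (EC.3) give
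$$D\ge\tfrac12\mathbb E|H-\mu|\ge\sqrt v/4.$$
The covariance on the right of (EC.9) equals $\mathbb P(E)D$. The one on the left equals
$$\mathbb P(E)\,\big|\mathbb E[\varphi(H)\mid E]-\mathbb E\varphi(H)\big|\le\mathbb P(E)\,\gamma\,(7+6D/\sqrt v)\le34\gamma\,\mathbb P(E)D/\sqrt v.$$
Since $34/\sqrt v\le50/\sqrt{1+v}$, this proves (EC.9). □

**Proof of Theorem 5.** A subscript $t$ on $A,W,m,k,\kappa$ refers to the start of step $t$. Only steps with $W_t\ne\emptyset$ enter the sums below. Both $k_t$ and $m_t-k_t$ are nonincreasing, so $\eta_t=\eta(\kappa_t)$ is nondecreasing. Let $\tau_i$ be the last step $t\le n$ with $i\in W_t$.

Let $\xi_i(t)\in[-1,1]$ be the score increment of product $i$, and let $\mathbb E_t$ denote expectation given the earlier orders. Define
$$\mu_i(t)=\mathbb E_t\xi_i(t),\qquad M_i(t)=\sum_{u\le t}[\xi_i(u)-\mu_i(u)],\qquad V_i(t)=\sum_{u\le t}\mathbb E_u\xi_i(u)^2.$$
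The weight $w=(1+v)^{-1/2}$ depends on the order only through $|T\cap W_t|$. By (EC.1), $\mu_i(t)\ge\mu_j(t)$ for $i\succ j$ in $W_t$.

*Step 1: a variance bound.* We have $w^2p(1-p)\le2/\kappa_t$ and
$$(\mathbb I_i-p)^2=p(1-p)+\frac{1-2p}{m_t}\sum_{j\in W_t}(\mathbb I_i-\mathbb I_j).$$
Since $|w^2(1-2p)|\le w$, (EC.1) gives, for $i\in W_t$,
$$\mathbb E_t\xi_i(t)^2\le\frac2{\kappa_t}+\frac1{m_t}\sum_{j\in W_t}|\mu_i(t)-\mu_j(t)|.\tag{EC.10}$$

*Step 2: concentration.* For $0<\theta\le1$, the processes $\exp(\pm\theta M_i-\theta^2V_i)$ are supermartingales, because $e^x\le1+x+x^2$ on $[-1,1]$. Apply the maximal inequality with $\theta=3\Lambda/\eta(\kappa)$, and take a union bound over products and $\kappa\in\{1,\dots,K\}$. With probability at least $1-1/n$,
$$|M_i(t)|\le\frac{3\Lambda V_i(t)}{\eta(\kappa)}+\frac{\eta(\kappa)}3\qquad\text{for all }i,t,\kappa.\tag{EC.11}$$
We work on this event and show by induction on $t$ that $|M_i(t)|\le\eta_t$ for all $i\in W_t$.

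Suppose this holds before step $t$. Take $u\le t$ and $i,j\in W_u$. If $u\ge2$, both products survived step $u-1$, so their scores then differed by at most $4\eta_{u-1}$. The differences $\mu_i-\mu_j$ all have one sign and absolute value at most one. The induction hypothesis therefore gives
$$\sum_{u'\le u}|\mu_i(u')-\mu_j(u')|\le7\eta_u,\tag{EC.12}$$
which is also clear for $u=1$.

If $j$ has the $g$th largest value of $\tau_j$, then $m_{\min\{t,\tau_j\}}\ge g$. Hence $\sum_j1/m_{\min\{t,\tau_j\}}\le1+\log N\le\Lambda$. Summing (EC.10) over steps and using (EC.12) gives $V_i(t)\le2n/\kappa_t+7\eta_t\Lambda$. Then (EC.11) yields
$$|M_i(t)|\le\frac{6n\Lambda}{\kappa_t\eta_t}+21\Lambda^2+\frac{\eta_t}3\le\eta_t,$$
which completes the induction.

It follows that a score lead of more than $2\eta_t$ implies a higher rank. An accepted product outranks at least $m_t-k_t$ products of $W_t$. A discarded product is outranked by at least $k_t$ of them. Thus $A_t\subseteq S^*\subseteq A_t\cup W_t$ for all $t$.

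*Step 3: regret.* Let $G_t=S^*\cap W_t$. By Lemma EC.5, the conditional expected regret of $S_t$ is at most $50\gamma\sum_{i\in G_t}\mu_i(t)$. It is zero once $W_t$ is empty. Since $\sum_{i\in W_t}\mu_i(t)=0$, (EC.12) gives
$$\sum_t\sum_{i\in G_t}\mu_i(t)=\sum_t\sum_{i\in G_t}\sum_{j\in W_t\setminus G_t}\frac{\mu_i(t)-\mu_j(t)}{m_t}\le\sum_{i\in S^*}\sum_{j\notin S^*}\frac{7\eta_{\tau_{ij}}}{m_{\tau_{ij}}},$$
where $\tau_{ij}=\min\{\tau_i,\tau_j\}$.

Order $S^*$ and its complement separately by decreasing $\tau$. If $i$ and $j$ have positions $g$ and $g'$, then $k\ge g$ and $m-k\ge g'$ at step $\tau_{ij}$. The last sum is therefore at most
$$7\sum_{g\le K}\sum_{g'\le N-K}\frac{\eta(\min\{g,g'\})}{g+g'}\le14\Lambda\sum_{g\le K}\eta(g)\le140\,\Lambda^{3/2}\sqrt{nK}+882\,\Lambda^3K.$$
Multiply by $50\gamma/n$. The failure of (EC.11) adds at most $c(L)/n\le\gamma K/n$ to the expected regret. □

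**Proof of Corollary 2.** Conditional on each order size, demand is dominant for the same ranking, so the conditional fill-rate regret is nonnegative. Hence type-I regret is at most $\bar g$ times fill-rate regret. The upper bounds follow from Proposition 1 and Theorem 4.

For the lower bounds, choose $s$ with $g(s)=\bar g$. Repeat the fill-rate proofs of Theorems 1 and 2 with $[a,b]=[0,1]$ and $|C|=s-1$. The inequalities $m\ge\max\{2,K/2\}$ and $3L\le|C\cup V|\le2K$ still hold. Signal orders now have size $s$, so their regret is multiplied by $\bar g$. Noise orders again have the same expected cost under all assortments $C\cup S'$. □
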